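\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\csection}[1]{\begin{center}\stepcounter{section}{\bf\large\arabic{section}. #1}\end{center}}
\newcommand{\csubsection}[1]{\begin{center}\stepcounter{subsection}{\it\arabic{section}.\arabic{subsection}. #1}\end{center}}
\newcommand{\scsection}[1]{\begin{center}{\bf\large #1}\end{center}}
\newcommand{\scsubsection}[1]{\begin{center}{\it #1}\end{center}}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\mY{\mathbb Y}
\def\mE{\mathcal E}
\def\mS{\mathcal S}
\def\mV{\mathcal V}
\def\cR{\mathcal R}
\def\one{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\TV}{TV}
\numberwithin{equation}{section}

\begin{document}
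\begin{center}
{\bf\Large Optimal Network Sampling for Spatial Autoregressive Models: A Densest-Subnetwork Law}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
On a network with $N$ nodes, responses can often be collected for only $n\ll N$ of them. Existing theory for the spatial autoregressive (SAR) model gives conditions under which a particular estimator works on a particular kind of sample. It does not say how accurately the autocorrelation can be estimated with this budget, or which nodes should be selected. We answer both questions up to constant factors. For nonnegative autocorrelation and every row-normalized network, the minimax error over all sampling designs and all estimators is of order $\min(1,\Phi_n^{-1/2})$. Here $\Phi_n$ is the largest sum of squared weights inside a subnetwork with $n$ nodes. The result is nonasymptotic. It needs no condition on degrees, connectivity, superstars, or the links that leave the sample. Under the usual bound on column sums, it extends to negative autocorrelation. We further show that the accuracy of any procedure is matched by adding short random walks to its sample and applying a closed-form estimator. Lastly, with normal errors, selecting nodes in the light of earlier responses gains at most a factor $\sqrt{\ln N}$, and this factor is attained.
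\end{abstract}

\noindent{\bf KEY WORDS:} Densest Subgraph; Large-scale Networks; Minimax Rate; Sampling Design; Spatial Autoregressive Model

\csection{INTRODUCTION}

Users of a social platform, firms in a supply chain and regions on a map are all influenced by the units to which they are linked. The spatial autoregressive (SAR) model summarizes this influence by one parameter $\rho$. When all responses are available, $\rho$ can be estimated by the quasi-maximum likelihood estimator (QMLE; Ord, 1975; Lee, 2004) or from quadratic moments (Kelejian and Prucha, 1999; Lee, 2007). The classical theory bounds the column sums of the weighting matrix. Pesaran and Yang (2021) and Lee et al.\ (2023) extend it to certain networks with dominant units, or superstars.

For a large network, however, one usually has to work with a sample. Chen et al.\ (2013) found empirically that the resulting estimate depends strongly on both the sampling method and the network topology. This raises a basic question. Given a network and a budget of $n$ responses, what is the best possible accuracy, and what feature of the network determines it?

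Several works study specific procedures. Kelejian and Prucha (2010) use instrumental variables with incomplete data. Zhou et al.\ (2017) expand the likelihood around $\rho=0$. Huang et al.\ (2019) construct a least squares estimator from the first- and second-order neighbors of the sampled nodes, and Ren et al.\ (2022) give a distributed version. Our starting point is Li et al.\ (2023), who apply the QMLE to a subnetwork as though it were isolated. They obtain $\sqrt n$-consistency under conditions that exclude superstars and require the squared weights crossing the boundary of the sample to total $o(\sqrt n)$. They report that this boundary condition fails on both of their real networks, and they ask for conditions closer to necessary. None of these works bounds from below the error of all sampling procedures. More recently, Li and Lunde (2026) study samples from graphon autoregressions, but their target is the mean response.

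Related questions have been studied for other models. For a fully observed Ising model, Bhattacharya and Mukherjee (2018) and Dagan et al.\ (2021) express estimation rates through the log-partition function or the Frobenius norm of a symmetric interaction matrix. Zhu and Stein (2005) optimize spatial designs numerically by Fisher information. Castro et al.\ (2014) and Heydari et al.\ (2017) consider adaptive sensing for the detection of correlations.

In this work, we determine the minimax rate over all designs and estimators, separately for each network. The rate is governed by the densest subnetwork of size $n$, and the boundary of the sample plays no role. This yields necessary and sufficient conditions for consistent and for $\sqrt n$-consistent estimation. We also prove a lower bound for each individual sample, and match it by a local procedure that reads on average at most six times as many responses. The main difficulty is that the sampled responses depend on every path through the unsampled network. With superstars, the matrices involved have unbounded spectral norms, so the standard SAR arguments do not apply.

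The article proceeds as follows. Section 2 states the problem and the main results. Section 3 evaluates the rate on several networks. Section 4 discusses what remains open. The theorems are proved in the Appendix.

\csection{THE METHODOLOGY}

\csubsection{The Sampling Problem}

Let $W=(w_{ij})$ be an $N\times N$ matrix with nonnegative entries, zero diagonal and unit row sums. The leading case is a row-normalized adjacency matrix, in which node $i$ gives weight $1/d_i$ to each of its $d_i$ followees. The responses $\mY=(Y_1,\dots,Y_N)^\top$ obey
\begin{equation}
\mY=\rho W\mY+\mE,\qquad \mE=(\varepsilon_1,\dots,\varepsilon_N)^\top,\qquad |\rho|\le\bar\rho,
\end{equation}
where $\bar\rho\in[1/2,1)$ is fixed. Write $R_\rho=(I-\rho W)^{-1}$ and $G_\rho=WR_\rho$. Then $\mY=R_\rho\mE$, $W\mY=G_\rho\mE$ and $G_0=W$. We consider two conditions.

\begin{itemize}
\item[(A1)] {\sc (Error Distribution)} The $\varepsilon_i$ are independent and identically distributed with mean $0$ and unknown variance $\sigma^2>0$. The fourth moment and the density of $\varepsilon_i/\sigma$ are both bounded by a constant $\mu\ge3$.
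\item[(A2)] {\sc (Column Sums)} The column sums of $W$ and $R_{\bar\rho}$ are at most $\kappa$.
\end{itemize}

\noindent Condition (A1) is assumed throughout. Its density bound prevents the response of a superstar from vanishing with positive probability. Condition (A2) is of the type used by Lee (2004). It is needed only in Theorem 2.

Let $8\le n\le N$. A {\it design} with budget $n$ is a random set $\mS$ of at most $n$ nodes that is independent of $\mE$. Its distribution may depend on $W$ in any way. This covers simple random, snowball, cluster and random walk sampling. An estimator may use $\mY_{\mS}=(Y_i:i\in\mS)$, the whole matrix $W$, and all random choices made by the design.

Fix $\alpha\in(0,1/4]$. For an interval $[a,b]\subset[-\bar\rho,\bar\rho]$, the {\it minimax error} $\cR_n[a,b]$ is the infimum of those $\delta$ for which some design and some estimator satisfy
\[
P\big(|\wh\rho-\rho|>\delta\big)\le\alpha\quad\mbox{for all $\rho\in[a,b]$ and all error distributions in (A1).}
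\]
Unless stated otherwise, $c$, $C$ and the constants implicit in $\asymp$ are positive and depend only on $(\bar\rho,\mu,\alpha)$. In particular, they do not depend on $W$, $N$, $n$, $a$ or $b$.

\csubsection{The Minimax Theory}

We call $\sum_{i,j\in\mS}w_{ij}^2$ the {\it energy} of a node set $\mS$. In the notation of Li et al.\ (2023), it is $\tr(W_{11}^\top W_{11})$. Define
\begin{equation}
\Phi_n(\rho)=\max_{|\mS|\le n}\ \sum_{i,j\in\mS,\ i\ne j}(G_\rho)_{ij}^2,\qquad
\Phi_n=\Phi_n(0)=\max_{|\mS|\le n}\sum_{i,j\in\mS}w_{ij}^2 .
\end{equation}
Thus $\Phi_n$ is the energy of the densest subnetwork of size $n$. Our main result is the following.

\begin{theorem}
For every $W$ and all $0\le a<b\le\bar\rho$,
\[
\cR_n[a,b]\asymp\min\big\{b-a,\ \Phi_n(a)^{-1/2}\big\}.
\]
In particular, $\cR_n[0,\bar\rho]\asymp\min(1,\Phi_n^{-1/2})$. The lower bound holds even if the errors are known to be standard normal, and it also holds for $-\bar\rho\le a<0$.
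\end{theorem}

\noindent Theorem 1 is proved in Appendix A.3. Since the interval is arbitrary, it gives the local rate at every $\rho\ge0$ as well as the global rate. With superstars, these rates can differ by a power of $n$; see Section 3.3. Under the classical condition, a single rate applies everywhere, including at negative values.

\begin{theorem}
Assume (A2). For all $-\bar\rho\le a<b\le\bar\rho$, we have $\cR_n[a,b]\asymp\min(b-a,\Phi_n^{-1/2})$, with constants that also depend on $\kappa$.
\end{theorem}

\noindent Theorem 2 is proved in Appendix A.4.

\csubsection{A Closed-Form Estimator}

We now describe the estimator behind Theorem 1. Fix a node set $\mS$ and an interval $[a,b]\subset[0,\bar\rho]$. Let $H_{ij}=(G_a)_{ij}$ for distinct $i,j\in\mS$, and let $H_{ij}=0$ otherwise. Put $B=H+H^\top$ and $F=\|H\|_F$, the Frobenius norm. When $a=0$, the matrix $H$ contains only the weights inside $\mS$, and $F^2$ is the energy of $\mS$.

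For each node $i$, independently draw one followee $J_i$ with $P(J_i=j)=w_{ij}$. Let $Z_i=Y_{J_i}$, and define
\begin{equation}
Q(r)=(\mY-rZ)^\top B(\mY-rZ)=q_0-2q_1r+q_2r^2 .
\end{equation}
Only the coordinates in $\mS$ enter, so at most $2|\mS|$ responses are read. Although $Z_i$ is a noisy substitute for $(W\mY)_i$, the noise causes no bias in $Q$, because $B$ has zero diagonal. Independent draws of this kind are the device of simulated moments (McFadden, 1989), which Boucher and Houndetoungan (2025) apply to unobserved links. Consider
\[
\wh\rho_{Q}=\frac{q_1-\{\max(q_1^2-q_0q_2,0)\}^{1/2}}{q_2},\qquad
\wh\rho_{L}=\frac{(BZ)^\top B\mY}{\|BZ\|^2}.
\]
The first is a root estimator in the tradition of Ord (1975) and Jin and Lee (2012). In the presence of superstars it can select the wrong root. We show that $\|BZ\|$ is then large, which makes the second estimator accurate. Accordingly, let $\wh\tau^2=|\mS|^{-1}\sum_{i\in\mS}Y_i^2$ and set
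\begin{equation}\label{eq:est}
\wh\rho=\wh\rho_L\ \mbox{ if }\ \|BZ\|\ge\eta\wh\tau F^2,\qquad \wh\rho=\wh\rho_Q\ \mbox{ otherwise},
\end{equation}
truncated to $[a,b]$. If $F=0$, set $\wh\rho=a$.

\begin{proposition}
There is a constant $\eta=\eta(\bar\rho,\mu,\alpha)>0$ such that $P(|\wh\rho-\rho|>C/F)\le\alpha$ for every $W$, every $\mS$ with $F>0$, and every $\rho\in[a,b]$.
\end{proposition}

\noindent Proposition 1 is proved in Appendix A.2. A rate-optimal design spends half of the budget on a set attaining $\Phi_{\lfloor n/2\rfloor}(a)$, and the other half on random followees.

\csubsection{Network Sampling Methods}

The densest subnetwork may be out of reach. An outside researcher can only crawl the network, and even its owner faces a densest $k$-subgraph problem, which is NP-hard in general (Feige et al., 2001). We therefore ask what can be achieved from an arbitrary sample $\mS$.

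Start two independent random walks with transition matrix $W$ from each node of $\mS$. Before each step, a walk stops with probability $1/2$. Let $\mS^+$ be the set of visited nodes. Let $\wh\rho^{\,+}$ be the estimator \eqref{eq:est} on $\mS^+$, with $[a,b]=[0,\bar\rho]$ and with $\eta$ chosen for the level $\alpha/2$. It reads at most $6|\mS|$ responses on average, and it uses only the rows of $W$ that belong to visited nodes. Define
\begin{equation}\label{eq:psi}
x^\top=\one_{\mS}^\top R_{1/2},\qquad u_k=\min(1,x_k),\qquad \Psi(\mS)=\sum_{i,j}u_iu_jw_{ij}^2,
\end{equation}
where $\one_{\mS}$ is the indicator vector of $\mS$.

\begin{theorem}
Let $W$ be arbitrary, and write $\delta_{\mS}=\{1+\Psi(\mS)\}^{-1/2}$.

(a) For every fixed $\mS$ and $\rho\in[0,\bar\rho]$, we have $P(|\wh\rho^{\,+}-\rho|>C\delta_{\mS})\le\alpha$.

(b) Let the errors be standard normal. For every fixed $\mS$, any estimator $\wt\rho$ based on $\mY_{\mS}$ and $W$ has $P(|\wt\rho-\rho|\ge\delta_{\mS}/16)>1/4$ for some $\rho\in[0,\bar\rho]$.

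(c) Suppose a design and an estimator $\wt\rho$ satisfy $P(|\wt\rho-\rho|>\delta)\le\alpha$ for all $\rho\in[0,\bar\rho]$ under standard normal errors, where $\delta>0$. Then, starting from the same design, $P(|\wh\rho^{\,+}-\rho|>C\delta)\le5\alpha$ for all $\rho\in[0,\bar\rho]$ and all error distributions in (A1).
\end{theorem}

\noindent Theorem 3 is proved in Appendix A.5. The competitor in (c) may know the entire network and maximize the exact likelihood of its sample. Still, it gains only constant factors in budget and accuracy over a local calculation. The proof also shows that, for $\delta$ below a constant, $\mS^+$ has energy at least $c\delta^{-2}$ with probability at least $1-5\alpha$. Hence every accurate procedure can be turned into one that finds a dense subnetwork.

\csubsection{Response-Adaptive Sampling}

One may also select each node after seeing the responses of the previous ones. Let $\cR_n^{\rm ad}$ be the minimax error on $[0,\bar\rho]$ when such sampling is allowed and the errors are normal.

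\begin{theorem}
For every $W$,
\[
c\min\big\{1,(\Phi_n\ln N)^{-1/2}\big\}\le\cR_n^{\rm ad}\le C\min\big(1,\Phi_n^{-1/2}\big).
\]
There is a sequence of networks with $\Phi_n\asymp n\to\infty$ along which $\cR_n^{\rm ad}\asymp(\Phi_n\ln N)^{-1/2}$.
\end{theorem}

\noindent Theorem 4 is proved in Appendix A.6.

\csection{NETWORK EXAMPLES}

In this section, $W$ is a row-normalized adjacency matrix and $\cR_n=\cR_n[0,\bar\rho]$.

\csubsection{Consistency and the Parametric Rate}

Let $d_{(1)}\le\dots\le d_{(N)}$ be the ordered out-degrees. Row $i$ contributes at most $1/d_i$ to any energy. On the other hand, we may select the $\lfloor n/2\rfloor$ nodes of smallest degree together with one followee of each. Therefore
\begin{equation}\label{eq:deg}
\sum_{i\le n/2}d_{(i)}^{-2}\le\Phi_n\le\sum_{i\le n}d_{(i)}^{-1}.
\end{equation}

\begin{corollary}
Consider any sequence of networks and budgets $n\to\infty$. Then $\cR_n\to0$ if and only if $\Phi_n\to\infty$. Moreover, $\cR_n=O(n^{-1/2})$ if and only if there are constants $\gamma,d>0$ such that, eventually, at least $\gamma n$ nodes have out-degree at most $d$.
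\end{corollary}

\noindent Both claims follow from Theorem 1. For the second, the degree condition gives $\Phi_n\asymp n$ by \eqref{eq:deg}. Conversely, if $\Phi_n\ge2\gamma n$, then \eqref{eq:deg} forces at least $\gamma n$ nodes to have degree at most $1/\gamma$.

For instance, the rate is $n^{-1/2}$ on every network with bounded out-degrees. This includes square lattices and bounded-degree expanders. On these, every set of $n\le N/2$ nodes has at least of order $\sqrt n$ boundary links, so no such sample meets the boundary condition of Li et al.\ (2023).

\csubsection{Clustered and Random Networks}

Suppose every node has $d$ followees. Let $m_n$ be the largest number of directed links among $n$ nodes. Then $\cR_n\asymp\min(1,d/\sqrt{m_n})$. If the network consists of cliques of size $d+1\le n$, then $m_n\asymp nd$. The rate is $\sqrt{d/n}$, and cluster sampling attains it.

Suppose instead that each node independently selects its $d$ followees uniformly at random, and put $p=d/(N-1)$. Any $l$ given links are all present with probability at most $p^l$. For a positive integer $k$, this gives
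\[
P(m_n\ge kn)\le\binom Nn\binom{n^2}{kn}p^{kn}\le\big\{N(\mathrm e\,np/k)^k\big\}^n .
\]
Take $k=\max(3,\lceil2/\gamma\rceil)$ if $np\le N^{-\gamma}$ for a fixed $\gamma>0$, and take $k=\lceil\mathrm e^2np\rceil$ if $np\ge\ln N$. In both cases the bound is at most $N^{-n}$. Also, $m_n\ge\lfloor n/2\rfloor$ by \eqref{eq:deg}, and $m_n\ge n(n-1)p$ by averaging over all sets. Thus, with probability tending to one,
\[
\cR_n\asymp\begin{cases}\min(1,\ d/\sqrt n)&\mbox{if }np\le N^{-\gamma},\\ \min(1,\ \sqrt{Nd}/n)&\mbox{if }np\ge\ln N,\end{cases}
\]
where the constants in the first case also depend on $\gamma$. In the first regime, any snowball sample with at most $n/2$ seeds has energy of the optimal order. In the second, so does a simple random sample, because its number of links has mean $n(n-1)p$ and no larger variance. Accuracy $\delta$ thus costs about $d/\delta^2$ responses on the clustered network, but $d^2/\delta^2$ on the random network in the first regime.

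\csubsection{A Network with Superstars}

Let $m^2$ ordinary nodes each follow the same $m$ stars. Let each star follow one superstar, who follows all ordinary nodes. Take $n=N=m^2+m+1$. Then $\Phi_n=2m+m^{-2}\asymp\sqrt n$. For $a>0$, the entry of $G_a$ from an ordinary node to the superstar is at least $a$. Hence $a^2m^2\le\Phi_n(a)\le n/(1-\bar\rho)^2$. By Theorem 1, the minimax rate is $n^{-1/4}$ on $[0,\bar\rho]$, but $n^{-1/2}$ on $[a,\bar\rho]$ for each fixed $a\in(0,\bar\rho)$. Therefore (A2) cannot be dropped from Theorem 2.

\csection{CONCLUDING REMARKS}

We have determined how accurately a SAR model can be estimated from $n$ responses on a given network. The answer is set by the densest subnetwork of that size. Links leaving the sample do not affect the rate, because one random followee per node compensates for them. A sampling method should therefore be judged by the energy that it collects.

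Several questions remain. First, our results concern rates, and they do not identify optimal constants or limiting distributions. Second, Corollary 1 characterizes when some procedure succeeds, rather than when the uncorrected subnetwork QMLE does. Third, for negative $\rho$ on networks that violate (A2), we have proved only the lower bound. Last, we have followed Li et al.\ (2023) in omitting covariates. With covariates, the mean also carries information about $\rho$, and the best design should depend on their values.

\scsection{REFERENCES}
\begingroup\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bhattacharya, B. B. and Mukherjee, S. (2018), ``Inference in Ising models,'' {\it Bernoulli}, 24, 493--525.
\item Boucher, V. and Houndetoungan, A. (2025), ``Estimating peer effects using partial network data,'' arXiv:2509.08145.
\item Boucheron, S., Lugosi, G., and Massart, P. (2013), {\it Concentration Inequalities}, Oxford University Press.
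\item Castro, R. M., Lugosi, G., and Savalle, P.-A. (2014), ``Detection of correlations with adaptive sensing,'' {\it IEEE Transactions on Information Theory}, 60; arXiv:1311.5366.
\item Chen, X., Chen, Y., and Xiao, P. (2013), ``The impact of sampling and network topology on the estimation of social intercorrelations,'' {\it Journal of Marketing Research}, 50, 95--110.
\item Dagan, Y., Daskalakis, C., Dikkala, N., and Kandiros, A. V. (2021), ``Learning Ising models from one or multiple samples,'' {\it Proceedings of STOC}; arXiv:2004.09370.
\item de la Pe\~na, V. H., Klass, M. J., and Lai, T. L. (2004), ``Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws,'' {\it Annals of Probability}, 32, 1902--1933.
\item Eisenberg, L. and Noe, T. H. (2001), ``Systemic risk in financial systems,'' {\it Management Science}, 47, 236--249.
\item Feige, U., Kortsarz, G., and Peleg, D. (2001), ``The dense $k$-subgraph problem,'' {\it Algorithmica}, 29, 410--421.
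\item Heydari, J., Tajer, A., and Poor, H. V. (2017), ``Active sampling for the quickest detection of Markov networks,'' arXiv:1711.04268.
\item Huang, D., Lan, W., Zhang, H. H., and Wang, H. (2019), ``Least squares estimation of spatial autoregressive models for large-scale social networks,'' {\it Electronic Journal of Statistics}, 13, 1135--1165.
\item Jin, F. and Lee, L.-F. (2012), ``Approximated likelihood and root estimators for spatial interaction in spatial autoregressive models,'' {\it Regional Science and Urban Economics}, 42, 446--458.
\item Kelejian, H. H. and Prucha, I. R. (1999), ``A generalized moments estimator for the autoregressive parameter in a spatial model,'' {\it International Economic Review}, 40, 509--533.
\item Kelejian, H. H. and Prucha, I. R. (2010), ``Spatial models with spatially lagged dependent variables and incomplete data,'' {\it Journal of Geographical Systems}, 12, 241--257.
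\item Lee, L.-F. (2004), ``Asymptotic distributions of quasi-maximum likelihood estimators for spatial autoregressive models,'' {\it Econometrica}, 72, 1899--1925.
\item Lee, L.-F. (2007), ``GMM and 2SLS estimation of mixed regressive, spatial autoregressive models,'' {\it Journal of Econometrics}, 137, 489--514.
\item Lee, L.-F., Yang, C., and Yu, J. (2023), ``QML and efficient GMM estimation of spatial autoregressive models with dominant (popular) units,'' {\it Journal of Business \& Economic Statistics}, 41, 550--562.
\item Li, W. and Lunde, R. (2026), ``Central limit theorems and network-free inference for heterogeneous spatial autoregressions on sparse graphons,'' arXiv:2610.40630.
\item Li, X., Wang, F., Lan, W., and Wang, H. (2023), ``Subnetwork estimation for spatial autoregressive models in large-scale networks,'' arXiv:2306.04093.
\item McFadden, D. (1989), ``A method of simulated moments for estimation of discrete response models without numerical integration,'' {\it Econometrica}, 57, 995--1026.
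\item Ord, K. (1975), ``Estimation methods for models of spatial interaction,'' {\it Journal of the American Statistical Association}, 70, 120--126.
\item Pesaran, M. H. and Yang, C. F. (2021), ``Estimation and inference in spatial models with dominant units,'' {\it Journal of Econometrics}, 221, 591--615.
\item Ren, Y., Li, Z., Zhu, X., Gao, Y., and Wang, H. (2022), ``Distributed estimation and inference for spatial autoregression model with large scale networks,'' arXiv:2210.16634.
\item Rudelson, M. and Vershynin, R. (2015), ``Small ball probabilities for linear images of high-dimensional distributions,'' {\it International Mathematics Research Notices}, 2015, 9594--9617.
\item Zhou, J., Tu, Y., Chen, Y., and Wang, H. (2017), ``Estimating spatial autocorrelation with sampled network data,'' {\it Journal of Business \& Economic Statistics}, 35, 130--138.
\item Zhu, Z. and Stein, M. L. (2005), ``Spatial sampling design for parameter estimation of the covariance function,'' {\it Journal of Statistical Planning and Inference}, 134, 583--603.
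\end{list}
\endgroup

\newpage
\scsection{APPENDIX}
\setcounter{equation}{0}
\renewcommand\theequation{A.\arabic{equation}}
\scsection{Appendix A: Technical Proofs}
\scsubsection{Appendix A.1: Some Useful Lemmas}

Put $g=1/(1-\bar\rho)$. For $|\rho|\le\bar\rho$, the absolute row sums of $R_\rho$ and $G_\rho$ are at most $g$. Our estimators are scale invariant, so we take $\sigma=1$. Two known results are used.

\begin{itemize}
\item The Efron--Stein inequality (Boucheron et al., 2013, Theorem 3.1). Let $X$ be a square integrable function of independent variables, and let $X_{-i}$ be any function of all but the $i$-th variable. Then $\var(X)\le\sum_iE(X-X_{-i})^2$.
\item A density bound (Rudelson and Vershynin, 2015, Theorem 1.2). If independent variables have densities bounded by $\mu$, then any linear combination with a unit coefficient vector has density bounded by $\sqrt2\mu$.
\end{itemize}

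For $u,v\in[0,1]^N$ and an $N\times N$ matrix $M$, define
\[
\|M\|_{u,v}^2=\sum_{i,j}u_iv_jM_{ij}^2,\qquad
\|M\|_{(n)}=\max\Big\{\|M\|_{u,v}:\sum_iu_i\le n,\ \sum_jv_j\le n\Big\}.
\]
Then $\|\cdot\|_{(n)}$ is a norm, and it is invariant under transposition. Since $\|M\|_{u,v}^2$ is bilinear in $(u,v)$, the maximum is attained at indicator vectors. Thus $\|M\|_{(n)}$ is the largest Frobenius norm of an $n\times n$ submatrix. Lemma 1 replaces the usual spectral norm bounds.

\begin{lemma}
Let $A$ have absolute row sums at most $p$, and let $a,r,\rho\in[-\bar\rho,\bar\rho]$.

(a) Let $h>0$ and $u,u',v\in[0,1]^N$ satisfy $u'_k\ge\min(1,h^{-1}\sum_iu_i|A_{ik}|)$ for all $k$. Then $\|AM\|_{u,v}\le(\sqrt{ph}+\|A\|_{u,u'})\|M\|_{u',v}$.

(b) We have $\|AM\|_{(n)}\le(p+\|A\|_{(n)})\|M\|_{(n)}$. If the absolute column sums of $A$ are also at most $p$, then $\|AM\|_{(n)}\le p\|M\|_{(n)}$.

(c) For $2\le k\le l$, we have $\Phi_l(\rho)\le\frac{l(l-1)}{k(k-1)}\Phi_k(\rho)$. Moreover, $\Phi_n(\rho)\le\|G_\rho\|_{(n)}^2\le12\Phi_n(\rho)$.

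(d) If $|r-a|\le1/\{2(g+\|G_a\|_{(n)})\}$, then $\|G_r\|_{(n)}\le2\|G_a\|_{(n)}$.
\end{lemma}

{\sc Proof of Lemma 1.} For (a), put $c_k=\sum_iu_i|A_{ik}|$. Call $k$ heavy if $c_k>h$, and light otherwise. Split $(AM)_{ij}=\sum_kA_{ik}M_{kj}$ accordingly. Heavy nodes have $u'_k=1$. By the Cauchy--Schwarz inequality, the heavy part therefore has seminorm at most $\|A\|_{u,u'}\|M\|_{u',v}$. Light nodes have $c_k\le hu_k'$, so that
\[
\sum_{i,j}u_iv_j\Big(\sum_{k\ \rm light}A_{ik}M_{kj}\Big)^2\le p\sum_{k\ \rm light}\sum_jc_kv_jM_{kj}^2\le ph\|M\|_{u',v}^2 .
\]
For (b), take $h=p$ and $u'_k=\min(1,c_k/p)$, and note that $\sum_ku_k'\le\sum_iu_i$. Under the column bound there are no heavy nodes.

The first claim of (c) follows by averaging over the $k$-element subsets of a maximizing set. It gives $\Phi_{2n}(\rho)\le6\Phi_n(\rho)$. The inequality $\Phi_n(\rho)\le\|G_\rho\|_{(n)}^2$ is immediate. For the reverse bound, take any $n\times n$ submatrix of $G=G_\rho$. Its entries $G_{ij}$ with $i\ne j$ have squared sum at most $\Phi_{2n}(\rho)$. Since $G=W+\rho WG$ and $w_{ii}=0$, we have $G_{ii}=\rho\sum_{k\ne i}w_{ik}G_{ki}$. Hence $|G_{ii}|\le|G_{k(i),i}|$ for some $k(i)\ne i$. The entries $G_{ii}$ of the submatrix therefore also have squared sum at most $\Phi_{2n}(\rho)$.

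For (d), apply (b) to the resolvent identity $G_r=G_a+(r-a)G_aG_r$. This gives $\|G_r\|_{(n)}\le\|G_a\|_{(n)}+\|G_r\|_{(n)}/2$. \qed

\medskip
Let $P_\rho^{\mS}$ be the law of $\mY_{\mS}$ under standard normal errors, and let $\TV$ denote total variation distance. The next lemma bounds the information in an arbitrary sample. The idea is to reveal, at no charge, every node on which the sample depends heavily.

\begin{lemma}
Let $0<\theta<1$, $x^\top=\one_{\mS}^\top R_\theta$ and $u_k=\min(1,x_k)$. For $-\theta\le r<r'\le\theta$,
\[
\TV(P_r^{\mS},P_{r'}^{\mS})\le\frac1{\sqrt2(1-\theta)}\int_r^{r'}\|G_\rho\|_{u,u}\,d\rho .
\]
\end{lemma}

{\sc Proof of Lemma 2.} {\sc Step 1.} Starting from $v=0$, iterate the map $v\mapsto\min(1,\one_{\mS}+\theta W^\top v)$, with the minimum taken entrywise. This map has the form of the clearing equation of Eisenberg and Noe (2001). The iterates increase to a fixed point $v$. Since $x=\one_{\mS}+\theta W^\top x$, induction gives $v\le u$. Let $T=\{k:v_k=1\}$, which contains $\mS$, and let $O$ be its complement. Define
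\[
\Lambda_\rho=\rho W_{TO}(I-\rho W_{OO})^{-1},\qquad U=(I,\ \Lambda_\rho),
\]
where the columns of $U$ are ordered as $(T,O)$. If $O$ is empty, then $U=I$.

On $O$, the fixed point equation reads $v_O^\top=\theta\one^\top W_{TO}+\theta v_O^\top W_{OO}$. Thus $v_O^\top=\one^\top\Lambda_\theta$. For $|\rho|\le\theta$, the power series shows that $|\Lambda_\rho|\le\Lambda_\theta$ entrywise. Consequently, the $k$-th absolute column sum of $U$ is at most $u_k$. Its absolute row sums are at most $1/(1-\theta)$. With $G=G_\rho$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:UGU}
\|UGU^\top\|_F^2\le(1-\theta)^{-2}\sum_{i,j}\sum_{k,l}|U_{ik}||U_{jl}|G_{kl}^2\le(1-\theta)^{-2}\|G\|_{u,u}^2 .
\end{equation}

{\sc Step 2.} By the definition of $\Lambda_\rho$, we have $U(I-\rho W)=(\Gamma,0)$ for a square matrix $\Gamma$. It is invertible because $U$ has full row rank. Hence $U=\Gamma R_{T\cdot}$, where $R_{T\cdot}$ consists of the rows of $R_\rho$ in $T$.

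The covariance matrix of $\mY_T$ is $\Sigma=R_{T\cdot}R_{T\cdot}^\top$. Since $dR_\rho/d\rho=R_\rho G$, its derivative is $\dot\Sigma=R_{T\cdot}(G+G^\top)R_{T\cdot}^\top$. Thus $\Gamma\Sigma\Gamma^\top=UU^\top\succeq I$ and $\Gamma\dot\Sigma\Gamma^\top=U(G+G^\top)U^\top$. The Fisher information of $\mY_T$ is therefore
\[
\mathcal I(\rho)=\tfrac12\tr\{(\Sigma^{-1}\dot\Sigma)^2\}
=\tfrac12\big\|(UU^\top)^{-1/2}U(G+G^\top)U^\top(UU^\top)^{-1/2}\big\|_F^2\le2\|UGU^\top\|_F^2 .
\]
Let $p_\rho$ be the density of $\mY_T$. Then $\int|\partial_\rho p_\rho|\le\mathcal I(\rho)^{1/2}$. As $T$ contains $\mS$ and does not depend on $\rho$, we obtain
\[
\TV(P_r^{\mS},P_{r'}^{\mS})\le\TV(P_r^T,P_{r'}^T)\le\frac12\int_r^{r'}\mathcal I(\rho)^{1/2}d\rho .
\]
Now apply \eqref{eq:UGU}. \qed

\begin{lemma}
Let $|\rho|\le\bar\rho$ and $\zeta=Z-W\mY$. Let $M$ be a fixed matrix.

(a) Each of $\var(\mE^\top M\mE)$, $E(\zeta^\top M\mE)^2$ and $E\|M\zeta\|^2$ is at most $C\|M\|_F^2$, and $E(\zeta^\top M\mE)=0$. If $M$ has zero diagonal, then $\zeta^\top M\zeta$ has mean zero and variance at most $C\|M\|_F^2$.

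(b) If $M\ne0$, then $P(\|M\mE\|\le t\|M\|_F)\le8\mu t$ for all $t>0$.

(c) We have $(R_\rho)_{kk}\ge1/(1+\bar\rho^2)$ for all $k$. Moreover, $P(1/K\le\wh\tau\le K)\ge1-C/K$ for all $K\ge1$.
\end{lemma}

{\sc Proof of Lemma 3.} For (a), the first bound follows from the standard identity $\var(\mE^\top M\mE)=(E\varepsilon_1^4-3)\sum_iM_{ii}^2+\tr(M^2)+\|M\|_F^2$. Next, $E(v^\top\mE)^4\le\mu\|v\|^4$ for every vector $v$. Hence $EY_i^4\le\mu g^4$ and $E\zeta_i^4\le16\mu g^4$. Given $\mE$, the $\zeta_i$ are independent and centered. This gives the stated means, and also
\begin{gather*}
E(\zeta^\top M\mE)^2=\sum_iE\{\zeta_i^2(M\mE)_i^2\},\qquad E\|M\zeta\|^2=\sum_{i,j}M_{ij}^2E\zeta_j^2,\\
E(\zeta^\top M\zeta)^2=\sum_{i<j}(M_{ij}+M_{ji})^2E(\zeta_i^2\zeta_j^2)\quad\mbox{if $M$ has zero diagonal}.
\end{gather*}
The Cauchy--Schwarz inequality finishes (a).

For (b), let $M_i$ run over the nonzero rows. Put $\xi_i=M_i\mE/\|M_i\|$ and $\pi_i=\|M_i\|^2/\|M\|_F^2$. The density bound gives $P(\xi_i^2\le2t^2)\le4\mu t$. If $\sum_i\pi_i\xi_i^2\le t^2$, then the indices with $\xi_i^2\le2t^2$ have total $\pi$-mass at least $1/2$. By Markov's inequality, this has probability at most $8\mu t$.

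For (c), let $f_m$ be the probability that the Markov chain with transition matrix $W$, started at $k$, first returns at time $m$. Then $(R_\rho)_{kk}=1/(1-\sum_mf_m\rho^m)$. Since $f_1=0$, the sum is at most $\bar\rho^2$ in absolute value. This proves the first claim. In particular, each row of $R_\rho$ has Euclidean norm at least $1/2$. Thus (b) gives $P(\wh\tau<1/K)\le16\mu/K$. Finally, $E\wh\tau^2\le g^2$. \qed

\begin{lemma}
There is a constant $C_\alpha$ with the following property. If $\Psi(\mS)\ge C_\alpha$, then the energy of $\mS^+$ is at least $\Psi(\mS)/144$ with probability at least $1-\alpha/2$.
\end{lemma}

{\sc Proof of Lemma 4.} Let $\mV$ be the set visited when one walk starts from each node of $\mS$. Then $\mS^+=\mV_1\cup\mV_2$ for two independent copies of $\mV$. Let $x$ and $u$ be as in \eqref{eq:psi}, and put $p_k=P(k\in\mV)$. The expected total number of visits to $k$ is $x_k$. A walk that reaches $k$ visits it at most twice on average. So the hitting probabilities of the walks have a sum between $x_k/2$ and $x_k$. It follows that
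\[
1-p_k\le\exp(-x_k/2),\qquad u_k/3\le p_k\le x_k .
\]

{\sc Step 1.} Let $0\le f_k\le1+2x_k$ and $m=\sum_kf_kp_k$. We claim that
\begin{equation}\label{eq:cover}
P\Big(\sum_{k\in\mV}f_k<m/4\Big)\le\alpha/4
\end{equation}
once $m$ exceeds a constant depending on $\alpha$. Choose $K$ with $2\exp(-K/2)=\alpha/4$, and let $\mathcal H=\{k:x_k>K\}$.

Suppose first that $\sum_{k\in\mathcal H}f_kp_k\ge m/2$. The expected $f$-mass of $\mathcal H\setminus\mV$ is at most $\exp(-K/2)$ times that of $\mathcal H$. By Markov's inequality, $\mV$ covers half of the $f$-mass of $\mathcal H$ with probability at least $1-\alpha/4$. This gives \eqref{eq:cover}.

Otherwise, reset $f_k=0$ on $\mathcal H$. Then $f_k\le K'=1+2K$, and $X=\sum_{k\in\mV}f_k$ has $EX\ge m/2$. Let $X_{-i}$ be the same sum without the $i$-th walk, and condition on the other walks. Write $X-X_{-i}=\sum_{t\ge0}\xi_t$, where $\xi_t\in[0,K']$ is the new mass that walk $i$ covers at time $t$. Given its history up to a time $t$ at which it is still running, the walk makes on average two visits from time $t$ onward. Therefore
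\[
E(X-X_{-i})^2\le2E\sum_t\xi_t\sum_{s\ge t}\xi_s\le4K'E(X-X_{-i}).
\]
Since $\sum_i(X-X_{-i})\le X$, the Efron--Stein inequality gives $\var(X)\le4K'EX$. Hence $P(X<EX/2)\le32K'/m$, and \eqref{eq:cover} follows.

{\sc Step 2.} Apply \eqref{eq:cover} to $\mV_2$ with $f_j=\sum_ip_iw_{ij}^2$. This is allowed because $f_j\le(W^\top x)_j\le2x_j$, and here $m\ge\Psi(\mS)/9$. With probability at least $1-\alpha/4$, we get $\sum_ip_i\sum_{j\in\mV_2}w_{ij}^2\ge\Psi(\mS)/36$. Given such a $\mV_2$, apply \eqref{eq:cover} to $\mV_1$ with $f_i=\sum_{j\in\mV_2}w_{ij}^2\le1$. This yields $\sum_{i\in\mV_1,j\in\mV_2}w_{ij}^2\ge\Psi(\mS)/144$ with conditional probability at least $1-\alpha/4$. \qed

\scsubsection{Appendix A.2: Proof of Proposition 1}

Write $G=G_\rho$ and $e=\mY-\rho Z=\mE-\rho\zeta$, and recall that $Z=G\mE+\zeta$. Put $L=e^\top BZ=q_1-\rho q_2$ and $D=\|BG\|_F$. Truncation to $[a,b]$ can only reduce the error. Given the $J_i$, the coefficient $q_2$ is a polynomial in $\mY$ that is positive at $\mY=\one$. Since $\mY$ has a density, $q_2\ne0$ almost surely.

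{\sc Step 1.} We first prove two deterministic bounds:
\begin{equation}\label{eq:det}
|\wh\rho_L-\rho|\le\|Be\|/\|BZ\|,\qquad |\wh\rho_Q-\rho|\le|Q(\rho)|/L\ \ \mbox{if }L>0 .
\end{equation}
The first is the Cauchy--Schwarz inequality. For the second, note that $\Delta=q_1^2-q_0q_2$ equals $L^2-q_2Q(\rho)$. If $\Delta\ge0$, then $\wh\rho_Q-\rho=(L-\sqrt\Delta)/q_2=Q(\rho)/(L+\sqrt\Delta)$. If $\Delta<0$, then $\wh\rho_Q-\rho=L/q_2$ and $|q_2Q(\rho)|>L^2$. The bound follows in both cases.

{\sc Step 2.} We have
\begin{align*}
Q(\rho)&=\mE^\top B\mE-2\rho\zeta^\top B\mE+\rho^2\zeta^\top B\zeta,\\
L&=\mE^\top BG\mE+\zeta^\top(B-\rho BG)\mE-\rho\zeta^\top B\zeta .
\end{align*}
Since $0\le a\le\rho$, we have $G\ge G_a\ge H\ge0$ entrywise. Thus $EL=\tr(BG)\ge F^2$, while $EQ(\rho)=0$. Also, $\|B\|_F\le2F$ and $\|BZ\|\ge\|BG\mE\|-\|B\zeta\|$. By Lemma 3 and Chebyshev's inequality, there is a constant $K=K(\bar\rho,\mu,\alpha)\ge1$ such that the following hold together with probability at least $1-\alpha$:
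\begin{gather*}
|Q(\rho)|\le KF,\qquad\|Be\|\le KF,\qquad1/K\le\wh\tau\le K,\\
L\ge F^2-K(F+D),\qquad\|BZ\|\ge D/K-KF .
\end{gather*}

{\sc Step 3.} Take $\eta=1/(4K^3)$ and work on this event. If $F\le8K^3$, then $|\wh\rho-\rho|\le1\le8K^3/F$. So assume $F>8K^3$.

If $\wh\rho_L$ is used, then $\|BZ\|\ge\eta F^2/K$, and \eqref{eq:det} bounds the error by $4K^5/F$. If $\wh\rho_Q$ is used, then $\|BZ\|<\eta KF^2$. This implies $D\le F^2/(4K)+K^2F$, and hence
\[
L\ge3F^2/4-2K^3F\ge F^2/2 .
\]
Now \eqref{eq:det} bounds the error by $2K/F$. \qed

\scsubsection{Appendix A.3: Proof of Theorem 1}

For the upper bound, let $k=\lfloor n/2\rfloor$ and choose $\mS$ to attain $\Phi_k(a)$. The estimator \eqref{eq:est} reads at most $n$ responses. By Lemma 1(c), $F^2=\Phi_k(a)\ge\Phi_n(a)/10$. Proposition 1 and the truncation give $\cR_n[a,b]\le\min\{b-a,C\Phi_n(a)^{-1/2}\}$.

For the lower bound, let $-\bar\rho\le a<b\le\bar\rho$, and put
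\[
\omega=\|G_a\|_{(n)},\qquad\delta=\min\Big\{b-a,\ \frac1{4g^2(1+\omega)}\Big\}.
\]
By Lemma 1(d), $\|G_\rho\|_{(n)}\le2\omega$ for $\rho\in[a,a+\delta]$. Fix $\mS$ with $|\mS|\le n$, and apply Lemma 2 with $\theta=\bar\rho$. There $\sum_ku_k\le\sum_kx_k\le gn$, so that $\|G_\rho\|_{u,u}=g\|G_\rho\|_{u/g,u/g}\le2g\omega$. Consequently,
\[
\TV(P_a^{\mS},P_{a+\delta}^{\mS})\le\sqrt2g^2\omega\delta\le\sqrt2/4<1/2 .
\]
The random choices of a design are independent of $\mE$, so the same bound holds for the joint law of these choices and the data. The events $|\wh\rho-a|<\delta/2$ and $|\wh\rho-a-\delta|<\delta/2$ are disjoint. Hence every estimator satisfies
\begin{equation}\label{eq:two}
P_a(|\wh\rho-a|\ge\delta/2)+P_{a+\delta}(|\wh\rho-a-\delta|\ge\delta/2)>1/2 .
\end{equation}
One of the two terms exceeds $1/4\ge\alpha$, and so $\cR_n[a,b]\ge\delta/2$. Since $\omega^2\le12\Phi_n(a)$ and $b-a\le2$, we have $\delta\ge c\min\{b-a,\Phi_n(a)^{-1/2}\}$. \qed

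\scsubsection{Appendix A.4: Proof of Theorem 2}

Here constants may depend on $\kappa$. We have $G_a=R_aW$ and $|R_a|\le R_{\bar\rho}$ entrywise. Lemma 1(b) and (c) thus give $\Phi_n(a)\le C\Phi_n$, and the lower bound follows from Theorem 1.

For the upper bound, it suffices to treat $[a,b]=[-\bar\rho,\bar\rho]$ and then truncate. When $\rho<0$, paths of odd and even length may cancel in $G_\rho$. We undo this cancellation with a second random followee.

Choose $\mS$ to attain $\Phi_{\lfloor n/4\rfloor}$, and form $B$ and $F$ from $G_0=W$ as in Section 2.3. Then $\|B\|_F^2\ge F^2\ge c\Phi_n$. Let $J'$ be an independent copy of $J=(J_i)$, and let row $i$ of $\wt W$ be the indicator of $J_i'$. A superscript $0$ on a matrix means that its diagonal is set to zero. For $r,s\in[-1,1]$, define
\[
B_s=\{(I-s\wt W)^\top B(I-s\wt W)\}^0,\qquad Q(r,s)=(\mY-rZ)^\top B_s(\mY-rZ).
\]
This involves at most $4|\mS|\le n$ responses. Put $t=r-\rho$, $G=G_\rho$ and $\Omega=(I-tG)(I-tG)^\top$. Then $\mY-rZ=(I-tG)\mE-r\zeta$. By (A2), the absolute row and column sums of $G$ are bounded. Hence the spectral norms of $G$ and $\Omega$ are bounded.

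{\sc Step 1.} We show that $Q$ is uniformly close to its mean. By Lemma 3(a),
\begin{equation}\label{eq:cond}
E(Q\mid J')=\sum_{i,j}B_{ij}\big(\Omega^0_{ij}-s\Omega^0_{J_i'j}-s\Omega^0_{iJ_j'}+s^2\Omega^0_{J_i'J_j'}\big),\qquad\var(Q\mid J')\le C\|B_s\|_F^2 .
\end{equation}
Since $B_{ii}=0$ and the $J_i'$ are independent, the mean of $Q$ is
\[
q(r,s)=\sum_{i,j}B_{ij}\{(I-sW)\Omega^0(I-sW)^\top\}_{ij}.
\]
Let $\nu_i$ be the number of indices $l$ with $J_l'=J_i'$. Given $J_i'$, the variable $\nu_i-1$ is a sum of independent indicators with total mean at most $\kappa$. Thus $E\nu_i^2\le C$. By the Cauchy--Schwarz inequality, $\|B_s\|_F^2\le16\sum_{i,j}B_{ij}^2\nu_i\nu_j$. Therefore $E\var(Q\mid J')\le CF^2$.

The terms of $E(Q\mid J')$ in \eqref{eq:cond} that involve $J_i'$ add up to $-2s\sum_jB_{ij}(\Omega^0_{J_i'j}-s\Omega^0_{J_i'J_j'})$. The second moment of this sum is at most
\[
8\Big(\sum_jB_{ij}^2\Big)E\sum_{j\ne i}\big\{(\Omega^0_{J_i'j})^2+(\Omega^0_{J_i'J_j'})^2\big\}\le8(1+\kappa)\Big(\sum_jB_{ij}^2\Big)\max_k\sum_l\Omega_{kl}^2 .
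\]
The Efron--Stein inequality now gives $\var\{E(Q\mid J')\}\le CF^2$. Hence $E(Q-q)^2\le CF^2$ for each $(r,s)$.

The difference $Q-q$ is a polynomial of degree at most two in each variable. Its maximum modulus on $[-1,1]^2$ is therefore at most a constant times that on $\{-1,0,1\}^2$. Together with Lemma 3(c), this yields a constant $K\ge1$ such that, with probability at least $1-\alpha$,
\begin{equation}\label{eq:unif}
\max_{r,s}|Q(r,s)-q(r,s)|\le KF,\qquad1/K\le\wh\tau^2\le K .
\end{equation}

{\sc Step 2.} We next bound $|q|$ from below. If $\rho>0$ and $r\le\rho$, then $t\le0$, and $\Omega^0\ge|t|(W+W^\top)$ entrywise. Hence
\begin{equation}\label{eq:pos}
q(r,0)\ge|t|F^2 .
\end{equation}
Now let $\rho\le r\le0$, so that $t=|\rho|-|r|\ge0$. We have $(I-\rho W)(I-tG)=I-rW$. Therefore $(I-\rho W)\Omega(I-\rho W)^\top=(I-rW)(I-rW)^\top$. Subtracting the contribution of the diagonal of $\Omega$ gives, for $i\ne j$,
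\begin{align*}
\{(I-\rho W)\Omega^0(I-\rho W)^\top\}_{ij}={}&-w_{ij}(|\rho|\Omega_{jj}-|r|)-w_{ji}(|\rho|\Omega_{ii}-|r|)\\
&-\sum_kw_{ik}w_{jk}(\rho^2\Omega_{kk}-r^2).
\end{align*}
Note that $\Omega_{kk}\ge(1-tG_{kk})^2\ge1-2tG_{kk}$ and $|\rho|G_{kk}=1-(R_\rho)_{kk}$. By Lemma 3(c),
\[
|\rho|\Omega_{kk}-|r|\ge t\{2(R_\rho)_{kk}-1\}\ge c_0t,\qquad c_0=\frac{1-\bar\rho^2}{1+\bar\rho^2}.
\]
This also implies $\rho^2\Omega_{kk}\ge|\rho||r|\ge r^2$. So the entry displayed above is at most $-c_0t(w_{ij}+w_{ji})$, and
\begin{equation}\label{eq:neg}
q(r,\rho)\le-c_0tF^2 .
\end{equation}

{\sc Step 3.} Let $\mathcal A$ be the closed set of $r\in[-\bar\rho,\bar\rho]$ with $\max_{|s|\le1}|Q(r,s)|\le K^2\wh\tau^2F$. Define $\wh\rho$ as the largest nonpositive element of $\mathcal A$, if there is one. Otherwise let $\wh\rho=\min\mathcal A$, with $\wh\rho=0$ if $\mathcal A$ is empty.

Work on the event \eqref{eq:unif}. Since $q(\rho,s)=0$ for all $s$, we have $\rho\in\mathcal A$. Hence $\wh\rho\in\mathcal A$ and $\max_s|q(\wh\rho,s)|\le2K^3F$. If $\rho>0$, then $\wh\rho\le\rho$, and \eqref{eq:pos} applies. If $\rho\le0$, then $\rho\le\wh\rho\le0$, and \eqref{eq:neg} applies. In both cases, $|\wh\rho-\rho|\le2K^3/(c_0F)$. \qed

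\scsubsection{Appendix A.5: Proof of Theorem 3}

Write $\Psi=\Psi(\mS)$. If $\Psi<C_\alpha$, then (a) is trivial because the error is at most one. Otherwise, apply Lemma 4, and then apply Proposition 1 at level $\alpha/2$, conditionally on $\mS^+$. This proves (a).

For (b), let $x$ and $u$ be as in \eqref{eq:psi}. Since $x\ge W^\top x/2\ge W^\top u/2$, we have $u\ge\min(1,W^\top u/2)$. So Lemma 1(a) applies with $A=W$, $p=1$, $h=2$ and $u'=v=u$. From $G_r=W+rWG_r$ we obtain
\[
\|G_r\|_{u,u}\le\Psi^{1/2}+r(\sqrt2+\Psi^{1/2})\|G_r\|_{u,u}\qquad(0\le r\le\bar\rho).
\]
For $0\le r\le\delta_{\mS}/8$, this gives $\|G_r\|_{u,u}\le2\Psi^{1/2}$. Lemma 2 with $\theta=1/2$ then yields
\begin{equation}\label{eq:tvS}
\TV(P_0^{\mS},P_r^{\mS})\le2\sqrt2\,r\Psi^{1/2}<1/2\qquad\mbox{for }0\le r\le\delta_{\mS}/8 .
\end{equation}
Taking $r=\delta_{\mS}/8$ and arguing as in \eqref{eq:two} proves (b).

For (c), we may assume $24\delta\le1$, since the claim is otherwise trivial. Let $\mathcal B$ be the event that the design produces a set with $\delta_{\mS}\ge24\delta$. Condition on the random choices of the design. On $\mathcal B$, by \eqref{eq:tvS}, the conditional probabilities of $|\wt\rho-\rho|>\delta$ at $\rho=0$ and at $\rho=3\delta$ add up to at least $1/2$. Therefore $P(\mathcal B)/2\le2\alpha$. Outside $\mathcal B$, part (a) bounds the error of $\wh\rho^{\,+}$ by $24C\delta$ with conditional probability at least $1-\alpha$. The total failure probability is at most $5\alpha$. \qed

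\scsubsection{Appendix A.6: Proof of Theorem 4}

The upper bound is contained in Theorem 1. We prove the lower bound in two steps and then construct the example.

{\sc Step 1.} Put $\omega=\|W\|_{(n)}$ and $r=1/\{50(g+\omega\sqrt{\ln N})\}$. Let
\[
\Xi=R_rR_r^\top-I=r(G_r+G_r^\top)+r^2G_rG_r^\top,\qquad f=\|\Xi\|_{(n)}>0 .
\]
Lemma 1(d) gives $\|G_r\|_{(n)}\le2\omega$. Then Lemma 1(b) gives
\[
f\le4r\omega+2r^2\omega(g+2\omega)\le6r\omega\le1/(8\sqrt{\ln N}).
\]

Condition on the auxiliary randomness of the sampling rule. We may assume that it selects exactly $n$ distinct nodes $i_1,\dots,i_n$, which form $\mS$. The likelihood is the product of the successive conditional densities of the $Y_{i_t}$. It therefore equals the normal density of $\mY_{\mS}$ computed as if $\mS$ were fixed. Under $\rho=0$, each $Y_{i_t}$ is standard normal given the past. With $M=\Xi_{\mS\mS}$, the Kullback--Leibler divergence of the law at $0$ from the law at $r$ is
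\[
{\rm KL}=\tfrac12E_0\big[\mY_{\mS}^\top\{(I+M)^{-1}-I\}\mY_{\mS}+\ln\det(I+M)\big].
\]
We have $(I+M)^{-1}-I=-M+M(I+M)^{-1}M$ and $\ln\det(I+M)\le\tr(M)$. Also, $(I+M)^{-1}\preceq2I$ because $\|M\|_F\le f\le1/2$. The variable $\mY_{\mS}^\top M\mY_{\mS}-\tr(M)$ has mean zero, since it is the sum of the martingale differences $\Xi_{i_ti_t}(Y_{i_t}^2-1)+2Y_{i_t}\sum_{s<t}\Xi_{i_ti_s}Y_{i_s}$. Thus
\[
{\rm KL}\le E_0\|M\mY_{\mS}\|^2=E_0\sum_{k\in\mS}X_k^2,\qquad\mbox{where }X_k=\sum_{t=1}^n\Xi_{ki_t}Y_{i_t}.
\]

{\sc Step 2.} We use the method of mixtures (de la Pe\~na et al., 2004). Let $V_k=\sum_t\Xi_{ki_t}^2\le f^2$ and $v=f^2/n$. For each fixed node $k$ and each real $\lambda$, successive conditioning gives $E_0\exp(\lambda X_k-\lambda^2V_k/2)=1$. Integrating over $\lambda\sim N(0,1/v)$ yields
\[
E_0\Big[\Big(\frac v{V_k+v}\Big)^{1/2}\exp\Big\{\frac{X_k^2}{2(V_k+v)}\Big\}\Big]=1 .
\]
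The first factor is at least $(n+1)^{-1/2}$. Summing over $k$ and using Jensen's inequality, we get
\[
E_0\max_{k\le N}\frac{X_k^2}{V_k+v}\le2\ln(N\sqrt{n+1})\le4\ln N .
\]
Moreover, $\sum_{k\in\mS}(V_k+v)\le2f^2$ for every realization. Hence ${\rm KL}\le8f^2\ln N\le1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$. As in \eqref{eq:two}, this gives $\cR_n^{\rm ad}\ge r/2$. Since $\omega^2\le12\Phi_n$, the lower bound follows.

{\sc Step 3.} Take $m$ disjoint stars, each with one hub and $m$ leaves. Every leaf follows its hub, and every hub follows its leaves with equal weights. Let $n=2m$ and $N=m(m+1)$. Then $m\le\Phi_n\le n$.

In one star, let $Y_0$ and $\varepsilon_0$ belong to the hub, and let $\bar Y$ and $\bar\varepsilon$ be the averages over the leaves. Then $\bar Y=\rho Y_0+\bar\varepsilon$ and $Y_0=(\varepsilon_0+\rho\bar\varepsilon)/(1-\rho^2)$. Normal regression gives $\bar\varepsilon=\beta Y_0+\xi$, with $\beta=\rho(1-\rho^2)/(m+\rho^2)\in[0,1/m]$. Here $\xi$ is centered normal with variance at most $1/m$, and it is independent of all hub responses.

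Read all $m$ hubs, select the star with the largest $|Y_0|$, and read its leaves. The estimator $\bar Y/Y_0$ has error $\beta+\xi/Y_0$. The hub responses are independent centered normal variables with variance at least one. So the selected $|Y_0|$ exceeds $\sqrt{\ln m}$ with probability tending to one. Uniformly in $\rho\in[0,\bar\rho]$, the error is therefore $O_p\{(m\ln m)^{-1/2}\}=O_p\{(\Phi_n\ln N)^{-1/2}\}$. \qed

\end{document}
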